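\documentclass[reprint,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem*{theorem}{Theorem}
\newcommand{\ham}{\hat{H}}
\newcommand{\hA}{\hat{A}}
\newcommand{\ev}[2]{\langle #2|#1|#2\rangle}

\begin{document}

\title{From spin correlations to Ising interactions with a single identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Learning the Hamiltonian of a quantum simulator is possible only if the
measured data single out its parameters. For the transverse-field Ising model
realized by Rydberg arrays, Simard \textit{et al.} proved that the interactions
are in bijection with the ground-state spin correlations. We give a shorter
proof of their full theorem. We take ground states of two Hamiltonians as the
real and imaginary parts of one wave function, and separate its amplitude from
its phase. This gives an identity with three nonnegative terms, from which both
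directions of the bijection can be read off. The proof needs no preliminary
lemma, no series expansion and no Perron-Frobenius theorem, and the uniqueness
of the ground state is among its conclusions.
\end{abstract}

\maketitle

\section{Introduction}

Arrays of Rydberg atoms simulate quantum Ising magnets whose couplings are set
by the atomic positions~\cite{Browaeys}. These positions are known only
approximately, so one would like to infer the couplings from measurements.
Simard \textit{et al.}~\cite{Simard} trained graph neural networks for this
task. They supported the method with a theorem: in a nonzero transverse field,
the ground-state correlators along $z$ determine all the couplings. Their
result is a spin analog of the Hohenberg-Kohn (HK)~\cite{HK} and
Henderson~\cite{Henderson} theorems.

Theorems of this kind are usually proved in two stages. One shows that
\textbf{i}) two Hamiltonians with the same data share a ground state, and that
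\textbf{ii}) a shared ground state has too few zeros to conceal a difference
between them. The first stage is variational and very
general~\cite{HK,Pino,Quintanilla}. The second depends on the model. It has
been handled by unique continuation in the continuum~\cite{Garrigue}, by the
Perron-Frobenius theorem on graphs~\cite{Penz}, and by positivity of Markov
semigroups~\cite{Hijab}. Reference~\cite{Simard} applies the Perron-Frobenius
theorem to $e^{-\beta\ham}$, after proving with an imaginary-time series that
this matrix has positive entries. For one particle on a graph, Marques
\textit{et al.}~\cite{Marques} use a more elementary argument: the modulus of a
ground state is again a ground state, and any zero of it spreads to the
neighboring vertices.

Here, we obtain both stages, and the nondegeneracy that makes the correlators
well defined, from one computation. Our only trial vector is
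$\sqrt{\Psi^2+\Psi'^2}$, where $\Psi$ and $\Psi'$ are real ground states. This
vector is a classical tool for showing that a \emph{single} energy functional
has a unique minimizer; we borrow it from Benguria, Brezis and
Lieb~\cite{BBL}, Lieb and Loss~\cite{LiebLoss}, and Belloni and
Kawohl~\cite{Belloni}. The spreading of zeros is also classical, and we use it
as in Ref.~\cite{Marques}. Our contribution is to build the trial vector from
ground states of \emph{two different} Hamiltonians. The uniqueness argument
then proves the whole bijection.

In Sec.~\ref{sec:methods}, we define the model, state the theorem and explain
the idea of the proof, which is given in full in Appendix~\ref{app:proof}. In
Sec.~\ref{sec:results}, we compare it with earlier arguments and list some
immediate consequences. We conclude in Sec.~\ref{sec:conclusions}.

\section{Methods}
\label{sec:methods}

\subsection{The Hamiltonian and its correlators}

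We study the transverse-field Ising model (TFIM) on $N$ spins,
\begin{equation}
\label{eq:H}
\ham(J)=\sum_{i<j}J_{i,j}\,\hat\sigma^z_i\hat\sigma^z_j
+\Omega\sum_i\hat\sigma^x_i+\delta\sum_i\hat\sigma^z_i ,
\end{equation}
with $\hbar=1$ and real parameters. The couplings $J=(J_{i,j})_{i<j}$ may have
any sign and any range. The correlators of a normalized ground state $\Psi$ are
\begin{equation}
\label{eq:c}
c_{i,j}=\ev{\hat S^z_i\hat S^z_j}{\Psi}
=\tfrac14\ev{\hat\sigma^z_i\hat\sigma^z_j}{\Psi}.
\end{equation}
At given $\Omega$ and $\delta$, a family $c=(c_{i,j})_{i<j}$ is called
$J$-representable if it arises in this way from some $J$.

We work in the Z-basis, labeled by configurations $\sigma\in\{\pm1\}^N$, and
write $\sigma\sim\tau$ when two configurations differ by one spin flip. In this
basis $\ham(J)$ is a real symmetric matrix, so its ground space is spanned by
real vectors. Its off-diagonal entries equal $\Omega$ for $\sigma\sim\tau$ and
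vanish otherwise.

\subsection{Bijection between couplings and correlators}

The result of Ref.~\cite{Simard} can be stated as follows.

\begin{theorem}[Hohenberg-Kohn-Henderson theorem for the TFIM]
Fix $\Omega\neq0$ and $\delta$. Then $\ham(J)$ has a nondegenerate ground state
for every $J$, and $J\mapsto c$ is a bijection from $\mathbb{R}^{N(N-1)/2}$
onto the $J$-representable correlators.
\end{theorem}

The proof compares two ground states, with couplings $J,J'$ and correlators
$c,c'$, through the number
\begin{equation}
\label{eq:Delta}
\Delta=4\sum_{i<j}(J'_{i,j}-J_{i,j})(c_{i,j}-c'_{i,j}).
\end{equation}
Its continuum counterpart appears in the work of Garrigue~\cite{Garrigue}. It
vanishes if $J=J'$ and also if $c=c'$, so it serves for both directions of the
theorem. We show that $\Delta$ is the excess energy of the complex wave
function $\Psi+\mathrm{i}\Psi'$, summed over the two Hamiltonians. When
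$\Delta=0$, the amplitude of this wave function forces the Hamiltonians to
agree, and its phase forces the states to agree.

\section{Results}
\label{sec:results}

\subsection{Comparison with earlier proofs}

The proof in Ref.~\cite{Simard} is the only one we know to have been written
for this theorem. After fixing the sign of $\Omega$, it uses \textbf{i}) a
time-ordered expansion of $e^{-\beta\ham}$, \textbf{ii}) the Perron-Frobenius
theorem, \textbf{iii}) an argument by contradiction that distinct couplings
have distinct ground states, and \textbf{iv}) a second argument by
contradiction, based on two strict variational inequalities. In
Appendix~\ref{app:proof}, steps \textbf{i}), \textbf{ii}) and \textbf{iv}) give
way to Eq.~\eqref{eq:identity} and one row of an eigenvalue equation. What
remains of \textbf{iii}) is the linear independence of Pauli strings.

A closer competitor can be assembled from Ref.~\cite{Marques}, Secs.~II\,B and
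II\,C, by viewing the spins as one particle hopping on a hypercube. That route
also avoids the Perron-Frobenius theorem, and our gain over it is accordingly
smaller. It takes three separate arguments: a variational one with the trial
vector $|\Psi(\sigma)|$ to exclude zeros, an added one to exclude degeneracy,
and the HK exchange, in which each ground state is tried in the other
Hamiltonian. We keep its spreading of zeros, but use one trial vector in place
of three, and obtain all three conclusions from the equality case of one
identity.

\subsection{Consequences of the identity}

The proof shows that $\Delta>0$ whenever $J\neq J'$. In particular, raising one
coupling $J_{i,j}$, with the others fixed, strictly lowers $c_{i,j}$.

It also shows that one need only measure the pairs whose couplings are unknown.
If $c$ and $c'$ agree on a set of pairs, and $J$ and $J'$ agree on all the
remaining pairs, then every term of Eq.~\eqref{eq:Delta} vanishes, and hence
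$J=J'$. For example, nearest-neighbor correlators determine nearest-neighbor
couplings, provided the longer-range couplings are held fixed.

\section{Conclusions and discussion}
\label{sec:conclusions}

We have derived the Hohenberg-Kohn-Henderson theorem for the TFIM from one
amplitude-phase identity. The transverse field enters through two properties:
its matrix elements can all be made nonpositive, and it connects all spin
configurations. The proof therefore applies equally to fixed site-dependent
fields $\Omega_i\neq0$ and $\delta_i$. One conjugates by $\hat\sigma^z_i$ only
at the sites where $\Omega_i>0$, and weights a flip of spin $i$ by $|\Omega_i|$
in Eq.~\eqref{eq:identity}.

The sign property is what makes the phase term nonnegative. Our argument thus
leaves open the extension to nonstoquastic Hamiltonians suggested in
Ref.~\cite{Simard}.

\appendix

\section{Proof of the bijection}
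\label{app:proof}

We use two facts of linear algebra. If $\hA$ is positive semidefinite and
$\ev{\hA}{u}=0$, then $\hA u=0$. Distinct Pauli strings are linearly
independent.

\begin{theorem}[restated]
Fix $\Omega\neq0$ and $\delta$. Then $\ham(J)$ has a nondegenerate ground state
for every $J$, and $J\mapsto c$ is a bijection from $\mathbb{R}^{N(N-1)/2}$
onto the $J$-representable correlators.
\end{theorem}

\begin{proof}
Conjugation by $\prod_i\hat\sigma^z_i$ reverses $\Omega$ and preserves $J$,
$\delta$ and $c$, so we may take $\Omega<0$.

Let $\Psi,\Psi'$ be any real normalized ground states of $\ham(J),\ham(J')$,
with energies $E,E'$ and correlators $c,c'$. The matrices $\hA=\ham(J)-E$ and
$\hA'=\ham(J')-E'$ are positive semidefinite, and their difference is diagonal:
\begin{equation}
\label{eq:diff}
\hA'-\hA=E-E'+\sum_{i<j}(J'_{i,j}-J_{i,j})\,\hat\sigma^z_i\hat\sigma^z_j .
\end{equation}
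Set $\Phi=\Psi+\mathrm{i}\Psi'$ and write its components as
$\Phi_\sigma=u_\sigma e^{\mathrm{i}\theta_\sigma}$, with $u_\sigma\geq0$. Then
the number $\Delta$ of Eq.~\eqref{eq:Delta} satisfies
\begin{align}
\Delta&=\ev{(\hA'-\hA)}{\Psi}-\ev{(\hA'-\hA)}{\Psi'}\nonumber\\
&=\ev{(\hA+\hA')}{\Phi}\nonumber\\
&=\ev{\hA}{u}+\ev{\hA'}{u}\nonumber\\
&\quad+2|\Omega|\sum_{\sigma\sim\tau}u_\sigma u_\tau
\bigl[1-\cos(\theta_\sigma-\theta_\tau)\bigr],
\label{eq:identity}
\end{align}
where the sum runs over ordered pairs. The first equality follows from
Eq.~\eqref{eq:diff}, since the constant $E-E'$ cancels. The second holds
because $\hA\Psi=\hA'\Psi'=0$ and because the cross terms between $\Psi$ and
$\mathrm{i}\Psi'$ cancel for a real symmetric matrix. The third holds because
the phases affect only the off-diagonal entries of $\hA+\hA'$, which are
$-2|\Omega|$ for $\sigma\sim\tau$ and zero otherwise.

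Suppose that $\Delta=0$. The three terms on the right of
Eq.~\eqref{eq:identity} are nonnegative, so they all vanish.

\emph{Amplitude.} The first two terms give $\hA u=\hA'u=0$. If $u_\sigma=0$,
row $\sigma$ of $\hA u=0$ reads $\Omega\sum_{\tau:\,\tau\sim\sigma}u_\tau=0$,
so $u$ vanishes at every neighbor of $\sigma$. Since spin flips connect all
configurations and $u\neq0$, it follows that $u$ has no zeros. The diagonal
matrix~\eqref{eq:diff} annihilates $u$ and is therefore zero. By linear
independence, $J=J'$.

\emph{Phase.} As $u$ has no zeros, the third term gives
$e^{\mathrm{i}\theta_\sigma}=e^{\mathrm{i}\theta_\tau}$ whenever
$\sigma\sim\tau$, so the phase is constant. Thus $\Psi$ and $\Psi'$ are both
multiples of $u$, and $\Psi'=\pm\Psi$.

Finally, $\Delta=0$ whenever $J=J'$ or $c=c'$. The case $J=J'$ shows that all
real ground states of $\ham(J)$ are proportional. They span the ground space,
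so the ground state is nondegenerate and $J\mapsto c$ is well defined. The case
$c=c'$ shows that this map is injective. It is onto the $J$-representable
correlators by their definition.
\end{proof}

\end{document}
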